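# Half-angle attitude control: global contraction and path following, with or without thrust, for a stall-free aircraft model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stall-free fixed-wing aircraft model of Kai, Hamel and Samson, completed with a dissipative side force. The inputs are the thrust and an unconstrained angular velocity. The wind is known and spatially uniform, and may vary arbitrarily in time. We show that turning a reference attitude through half the angle between the reference and actual air velocities makes the aerodynamic force dissipate the velocity error, whatever the aerodynamic coefficients. A static feedback built on this rule globally exponentially stabilizes the velocity and attitude of every flight with bounded thrust and with airspeed bounded above and away from zero. It uses at most $K$ times the thrust of that flight, for any chosen $K>3/\sqrt8\approx1.061$. We deduce two path following theorems, valid from every initial position, velocity and attitude. The first concerns balanced powered flights with a thrust margin. The second concerns gliders in still air, under a scalar condition on the path that is necessary up to its margin, a curvature bound, and a non-zero lift condition.

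## 1 Introduction

An airplane steers by reorienting an aerodynamic force that is usually much larger than its thrust. This makes it efficient, and it also makes convergence hard to prove. The engine is too weak to cancel that force, and during a steep descent or after an engine failure it provides no control at all.

Global results are available when lift is absent from the model. Examples are guiding vector fields for kinematic vehicles [1] and saturated hybrid controllers for multirotors [2]. For winged vehicles, the usual nonlinear design chooses a desired acceleration and inverts the force model to obtain an attitude and a thrust. Pucci, Hamel, Morin and Samson [3] did this for axisymmetric bodies. They proved local stability, and convergence of those solutions along which the inversion stays regular.

Kai, Hamel and Samson [4] developed a complete path following controller for airplanes along the same lines. Their convergence theorem assumes that seven state-dependent quantities stay away from zero during the transient, and it places no limit on the thrust. They regard such conditions as inherent and as excluding global convergence results. The later design [5] inherits this analysis. The tail-sitter controller of [6] is global in a different sense, namely that one controller serves the whole flight envelope. For unpowered flight, there are Lyapunov functions for steady glides [7], phase portraits at fixed attitude [8], and conditions for keeping the airspeed in an interval [9]. We know of no earlier global stabilization result for general unsteady flights of the model of [4], with limited thrust or without thrust.

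The main contribution of this paper is to show that this model has a contraction property, so that no inversion at the actual state is needed. Suppose that the air velocity makes an angle $\phi$ with that of a reference flight. Holding the reference attitude can increase the velocity error. So can turning it through $\phi$, which holds the attack and sideslip angles. Turning it through $\phi/2$ always decreases the error. Three results follow.

- **Theorem 1.** Every flight with bounded thrust, and with airspeed bounded above and away from zero, is globally exponentially stabilizable in velocity and attitude. A thrust reserve of 6.1% suffices. The flight may be unsteady or sideslipping, and neither its future nor that of the wind is used.
- **Theorem 2.** A path that can be flown in balanced forward flight within these bounds, with thrust bounded away from zero and with this reserve, can be joined from every initial state without violating the thrust limits. Nothing is assumed about the transient.
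- **Theorem 3.** In still air, a glider can join from every initial state any path that it can fly with a margin, subject to a curvature bound and to non-zero lift along the path.

Contraction analysis is due to Lohmiller and Slotine [10]. The idea of integrating a differential feedback along a curve joining two states comes from the control contraction metrics of Manchester and Slotine [11]. Our guidance stages work like reference governors [12], and the use of the squared path speed to obtain convexity is familiar from [13]. The new ingredients are the half-angle inequality and a modification of the rotation that accommodates a body-fixed thrust. As in the theorems of [4], stall and angular rate limits are outside the model.

Section 2 presents the model. Section 3 contains the control design, the theorems and their application to particular curves. Section 4 discusses sharpness, modeling errors and stall, and Section 5 concludes. Proofs are collected in the appendices.

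## 2 Control model

### 2.1 Notation

Vectors are expressed in an inertial frame.

- $m$, $p$ and $v$ are the mass, position and velocity of the aircraft, and $g$ is the gravity vector.
- $R=(\imath,\jmath,k)\in SO(3)$ is the attitude. Its columns are the thrust axis, the lateral axis and the normal to the zero-lift plane.
- $v_w(t)$ is the wind, an arbitrary $C^1$ function of time, and $x=v-v_w$ is the air velocity.
- $S(a)y=a\times y$ and $\mathrm{rot}(a)=\exp S(a)$. The angle between two attitudes is $\angle(R,R')\in[0,\pi]$.
- $\Pi_a$ projects on the plane orthogonal to $a$, and $\mathrm{sat}(y)=y/\sqrt{1+|y|^2}$.

### 2.2 Aerodynamic forces

The aerodynamic force is

$$F_a(x,R)=-|x|\,RAR^\top x,\qquad A=\mathrm{diag}(c_0,c_s,\bar c_0),\tag{1}$$

with $c_0>0$, $c_1>0$, $\bar c_0=c_0+2c_1$ and $c_0\le c_s\le\bar c_0$. This is the model of [4], where the lateral term is left unspecified, with that term taken as in [5]. A matrix model of the same form appears in [14]. The value $c_s=c_0$ gives the disc-shaped aircraft of [4], and $c_s=\bar c_0$ gives the axisymmetric body of [3].

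We write $c=c_0+c_1$, so that $\|A-cI\|=c_1$.

### 2.3 Body dynamics

With $F(x,R,T)=F_a(x,R)+T\imath$, the equations of motion are

$$\dot p=v,\qquad m\dot v=mg+F(x,R,T),\qquad \dot R=S(\omega)R.\tag{2}$$

The inputs are $T\ge0$ and $\omega\in\mathbb R^3$. A solution of (2) is called a *flight*. It is *balanced* if $x\cdot\jmath\equiv0$. The controller has access to the state, the acceleration, and the present values of $v_w$ and $\dot v_w$.

## 3 Control

### 3.1 Objectives and useful relations

The desired path is a $C^3$ curve $q(s)$, $s\ge0$, parametrized by arc length, with unit tangent $u=q'$. We split path following into two tasks. The first is to match the velocity of an arbitrary reference flight. The second is to steer that flight so that the actual aircraft reaches the path.

Let $(v_r,R_r,T_r)$ be a reference flight in the same wind, with $R_r$ of class $C^1$ and $T_r$ continuous. Put $w=v_r-v_w$ and $\tilde v=v-v_r=x-w$. Gravity and the wind acceleration cancel in the error equation

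$$m\dot{\tilde v}=F(x,R,T)-F(w,R_r,T_r).\tag{3}$$

We also recall the inversion formulas of [4]. Given $w$ and an acceleration $a$ with $w\times(a-g)\ne0$, set $N=m(a-g)+\bar c_0|w|w$ and

$$\imath_r=\frac N{|N|},\quad \jmath_r=\frac{w\times\imath_r}{|w\times\imath_r|},\quad k_r=\imath_r\times\jmath_r,\quad T_r=|N|-2c_1|w|\,w\cdot\imath_r.\tag{4}$$

Then $w\cdot\jmath_r=0$ and $F(w,R_r,T_r)=m(a-g)$. We will apply (4) only to reference flights.

### 3.2 Control design

#### 3.2.1 Desired attitude and thrust

Let $\phi\in[0,\pi]$ be the angle between $w$ and $x$, and let $b$ be the unit vector along $w\times x$. We first determine which rotations about $b$ make the aerodynamic part of (3) dissipative.

**Proposition 1.** *Let $x$ and $w$ be linearly independent. The inequality*

$$\tilde v\cdot\big(F_a(x,\mathrm{rot}(\vartheta b)R_r)-F_a(w,R_r)\big)\le0$$

*holds for all $R_r$ and all coefficients in (1) if and only if*

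$$|\tilde v|\,\big|\sin(\tfrac\phi2-\vartheta)\big|\le(|x|+|w|)\sin^2\tfrac\phi2.\tag{5}$$

The half angle $\vartheta=\phi/2$ always satisfies (5). No other fixed fraction of $\phi$ does, because for fixed $|x|\ne|w|$ and $\phi\to0$, condition (5) forces $\vartheta=\phi/2+O(\phi^2)$ modulo $\pi$.

Two corrections are needed to turn this rule into a feedback. The first deals with the axis $b$, which is undefined when the two air velocities are opposite. Choose $\varepsilon>0$ with $\varepsilon^2\le c_0/(8\bar c_0)$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\varepsilon/2]$ and to $1$ on $[\varepsilon,\infty)$. Define

$$z=\frac{|w|x+|x|w}{|x|+|w|},\qquad r=\chi\Big(\frac{|z|}{|\tilde v|}\Big)\,\frac\phi2\,b,\tag{6}$$

with $r=0$ when $w\times x=0$.

The second correction deals with the thrust. Turning the aircraft changes the thrust component along $\tilde v$, and the throttle cannot restore it when $\imath$ is nearly orthogonal to $\tilde v$. We therefore suppress the part of the rotation responsible for this change, except when $\imath$ is close to the line of $\tilde v$.

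Choose $\sigma_0\in(0,\sqrt8/3)$. Choose a smooth function $\rho$ with values in $[0,1]$, such that $\rho(\sigma)=0$ for $|\sigma|\le\sigma_0$ and $\rho(\sigma)=1$ for $|\sigma|\ge\sqrt8/3$. With $d=\tilde v/|\tilde v|$ and $r$ held fixed, solve on $0\le\tau\le1$

$$\frac{dP}{d\tau}=S\Big(r-\big(1-\rho(d\cdot\imath_P)\big)(r\cdot n)\,n\Big)P,\qquad P(0)=R_r.\tag{7}$$

Here $\imath_P$ is the first column of $P$, and $n$ is the unit vector along $\imath_P\times d$. The term containing $n$ vanishes near the points where $n$ is undefined. The desired attitude $\bar R=(\bar\imath,\bar\jmath,\bar k)$ and the desired thrust are

$$\bar R=P(1),\qquad \bar T=\begin{cases}T_r\,\dfrac{d\cdot\imath_r}{d\cdot\bar\imath}&\text{if }|d\cdot\imath_r|>\sigma_0,\\[2mm] T_r&\text{otherwise.}\end{cases}\tag{8}$$

For $\tilde v=0$ we set $(\bar R,\bar T)=(R_r,T_r)$. For an unpowered reference one may skip (7) and take $\bar R=\mathrm{rot}(r)R_r$ and $\bar T=0$. The aerodynamic coefficients enter this construction only through the upper bound on $\varepsilon$.

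**Proposition 2.** *For all $x$, all $w\ne0$, all $R_r$ and all $T_r\ge0$, one has $\sigma_0T_r\le\bar T\le T_r/\sigma_0$ and*

$$\tilde v\cdot\big(F(x,\bar R,\bar T)-F(w,R_r,T_r)\big)\le-\frac{c_0}8(|x|+|w|)\,|\tilde v|^2.\tag{9}$$

*On this domain $(\bar R,\bar T)$ is locally Lipschitz and has one-sided directional derivatives. It is smooth where $\tilde v\neq0$.*

#### 3.2.2 Attitude control

The desired attitude does not depend on $R$. Its angular velocity $\bar\omega$ is obtained by directional differentiation from $\dot x$, $\dot w$ and $\dot R_r$, and so does not depend on $\omega$. Write $R=\mathrm{rot}(\tilde\theta\nu)\bar R$ with $|\nu|=1$ and $\tilde\theta\in[0,\pi]$. We use the cascade structure of [4] with the standard geodesic attitude law:

$$T=\bar T,\qquad\omega=\bar\omega-k_\omega\tilde\theta\,\nu,\qquad k_\omega>0.\tag{10}$$

At $\tilde\theta=\pi$ either sign of $\nu$ may be taken. The feedback is discontinuous there, and solutions are understood in the sense of Carathéodory.

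**Theorem 1 (Global exponential stability).** *Suppose that the reference flight satisfies $0<w_-\le|w(t)|\le w_+$ and $0\le T_r(t)\le T_+$. Under (10), from every initial state, solutions exist for all $t\geq0$ and satisfy*

$$\sigma_0T_r(t)\le T(t)\le T_r(t)/\sigma_0.$$

*For each $0<\lambda<\min\{k_\omega,\ c_0w_-/(8m)\}$ there is a constant $C$ such that*

$$|\tilde v(t)|+\angle\big(R(t),R_r(t)\big)\le Ce^{-\lambda t}\Big(|\tilde v(0)|+\angle\big(R(0),R_r(0)\big)\Big).\tag{11}$$

*This constant is independent of the initial state and of the wind. It depends on the reference only through $w_-$, $w_+$ and $T_+$.*

The aircraft may thus start at zero airspeed or tail first. The gain $k_\omega$ can be any positive number, so no separation of time scales is involved.

#### 3.2.3 Guidance with thrust

Let the thrust be limited to $[0,T_{max}]$. Let $(p^*,v^*,R^*,T^*)$ be a $C^1$ *nominal flight* that runs along the path at the desired speed, and put $w^*=v^*-v_w$. Wherever (4) applies, it gives the nominal attitude and thrust from the present wind. We assume:

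**H1.** $|w^*|$ is bounded above and away from zero, $w^*\cdot\jmath^*=0$, and $w^*\cdot\imath^*\ge0$.

**H2.** $\inf T^*>0$ and $\sup T^*<\frac{\sqrt8}3T_{max}$.

Choose $\sigma_0$ strictly between $\sup T^*/T_{max}$ and $\sqrt8/3$. With $\tilde p=p-p^*$, a gain $k_1>0$ and a small $\delta>0$, generate a bounded velocity correction by

$$\dot\eta=-k_1\big(\eta+\delta\,\mathrm{sat}(\tilde p)\big),\qquad|\eta(0)|\le\delta.\tag{12}$$

The reference flight is given by $v_r=v^*+\eta$, by $R_r=R^*\mathrm{rot}\big((0,\theta_2,\theta_3)\big)$ and by $T_r$. Here $(T_r,\theta_2,\theta_3)$ is the solution near $(T^*,0,0)$ of

$$F(w^*+\eta,R_r,T_r)=F(w^*,R^*,T^*)+m\dot\eta.\tag{13}$$

**Theorem 2 (Powered path following).** *Assume H1 and H2, and take $\delta$ small enough. Then the controller (10), (12), (13) is well defined for every position, velocity and attitude. Along every solution, $0<T(t)\le T_{max}$ for all $t\ge0$, and $p-p^*$, $v-v^*$, $\angle(R,R^*)$ and $\eta$ converge to zero. The convergence is ultimately exponential, and the nominal flight is locally exponentially stable.*

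Both assumptions concern the nominal flight only. They allow instants or intervals of zero lift, which are excluded even from the local stability theorem of [4].

#### 3.2.4 Guidance without thrust

Now let $T\equiv0$ and $v_w\equiv0$. The speed can no longer be prescribed. With $E=\dot s^2$, and primes denoting derivatives in $s$, define

$$\ell_s(E)=|Eu'-\Pi_ug|,\qquad \Phi_s(E)=g\cdot u-\frac cmE+\sqrt{\frac{c_1^2}{m^2}E^2-\ell_s(E)^2}.$$

The quantity $m\ell_s(E)$ is the lift required to stay on the path. We say that the path is *flyable with margin* $\mu\ge0$ if there is a bounded positive $C^1$ function $E_0(s)$ such that

$$\ell_s(E_0)\le\frac{c_1}mE_0-\mu,\qquad\tfrac12E_0'\le\Phi_s(E_0)-\mu\qquad(s\ge0).\tag{14}$$

The *nominal glide* $E^*$ is the solution of $\frac12E'=\Phi_s(E)$ from any chosen value $E^*(0)>E_0(0)$.

The controller simulates a glider whose direction $U=u+\eta$ differs slightly from that of the path. Its states $(s,\eta,E)$ start at $(s_0,0,E^*(s_0))$, for any $s_0\ge0$, and obey

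$$\dot s=\sqrt E,\qquad\eta'=-k_1\big(\eta+\delta\,\mathrm{sat}(p-q(s))\big),\qquad\tfrac12E'=\Phi(E,U,U'),\tag{15}$$

where

$$\Phi(E,U,U')=\frac{(g-EU')\cdot U}{|U|^2}-\frac cmE|U|+\frac1{|U|}\sqrt{\frac{c_1^2}{m^2}E^2|U|^4-|\Pi_U(EU'-g)|^2}.$$

Note that $\Phi(E,u,u')=\Phi_s(E)$. The reference velocity is $w=\sqrt E\,U$, and $R_r$ is given by (4) with $a=\frac12E'U+EU'$.

**Theorem 3 (Unpowered path following).** *Consider (2) in still air with $T\equiv0$.*

1. *If some flight runs along the whole path with positive speed, then the path is flyable with margin $0$.*
2. *Suppose that the path is flyable with a margin $\mu>0$ and that $m|u'|\le c_1$. Then $E^*$ exists on $[0,\infty)$ and is bounded above and away from zero. Suppose also that $\inf_s\ell_s(E^*(s))>0$, and take $\delta$ small enough. Then, from every initial position, velocity and attitude, the controller (10), (15) makes $p-q(s)$, $v-\sqrt{E^*(s)}\,u(s)$ and the sideslip velocity $v\cdot\jmath$ converge to zero, ultimately exponentially.*

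The glider may start arbitrarily far below the path. The margin lets it regain the missing height relative to the path.

### 3.3 Application to particular curves

The numerical values below are for the aircraft of [4], with $m=2$, $c_0=0.006$ and $c_1=0.5$ in SI units.

#### 3.3.1 Straight line

Let the line descend at an angle $\gamma\in(0,\pi/2)$. Then $\ell_s=|g|\cos\gamma$ and

$$\max_E\Phi_s(E)=|g|\Big(\sin\gamma-\frac{\sqrt{c_0\bar c_0}}{c_1}\cos\gamma\Big).$$

The ratio $gr=c_1/\sqrt{c_0\bar c_0}$ is the glide rate computed in [4]. If $\tan\gamma>1/gr$, a constant $E_0$ satisfies (14) with a positive margin, and the glider joins the line from every initial state. If $\tan\gamma<1/gr$, condition (14) would drive $E_0$ below zero, so no unpowered flight remains on the line. The threshold is about $8.8^\circ$.

A vertical climb at constant speed in still air has zero lift and $T^*=m|g|+c_0|v^*|^2$. Theorem 2 covers it whenever H2 holds.

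#### 3.3.2 Circle and helix

On a horizontal circle of radius $r_0$, flown at constant speed $V$ in still air, (4) gives

$$T^*=\frac{m^2\ell^2+c_0\bar c_0V^4}{\sqrt{m^2\ell^2+\bar c_0^2V^4}},\qquad\ell^2=|g|^2+\frac{V^4}{r_0^2}.$$

For $V=10$ m/s and $r_0=50$ m, one finds $T^*\approx4.5$ N. Theorem 2 then gives global convergence with $T_{max}=4.8$ N, which is less than a quarter of the weight.

On a helix with vertical axis, descent angle $\gamma$ and curvature $\kappa$, one has $\ell_s(E)^2=\kappa^2E^2+|g|^2\cos^2\gamma$. The same maximization as for the line shows that Theorem 3 applies when

$$c^2\cos^2\gamma+m^2\kappa^2<c_1^2.$$

Under the reverse strict inequality, no unpowered flight remains on the helix.

## 4 Complementary issues

### 4.1 Thrust reserve and rate of convergence

Proposition 2 works with any thrust factor $1/\sigma_0>3/\sqrt8\approx1.061$. Some reserve is unavoidable if the velocity error is to decrease monotonically.

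**Proposition 3.** *For each $K$ with $1\le K<4/\sqrt{15}\approx1.033$, there are coefficients in (1) and data $(x,w,R_r,T_r)$ for which every attitude and every $T\in[0,KT_r]$ give $\frac d{dt}|\tilde v|>0$.*

The guaranteed rate in Theorem 1 is small, of order $c_0|w|/m$. No controller can improve this order for all flights. Take as reference the unpowered vertical dive in still air, with $c_0|w|^2=m|g|$. Every attitude gives $m\frac d{dt}|v|\le c_0(|w|^2-|v|^2)$. An initial speed deficit therefore decays no faster than $e^{-2c_0|w|t/m}$.

### 4.2 Unknown side force and modeling errors

If the reference is balanced, $F(w,R_r,T_r)$ does not depend on $c_s$. Inequality (9) is pointwise, so it can be applied with the current value of $c_s$. Hence $c_s$ may be an unknown locally Lipschitz function of the state with values in $[c_0,\bar c_0]$, both in Theorem 1 for balanced references and in Theorem 3.

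An additional force $f(t)$ adds $|f|$ to the right-hand side of inequality (C.1) below. The attitude error is unaffected, because $\bar\omega$ uses the measured acceleration. In Theorem 1 one then obtains $\limsup|\tilde v|\le8\sup|f|/(c_0w_-)$.

### 4.3 Stall

The controller does not limit the attack angle during large transients, so the theorems rely on (1) at all angles. The following calculation shows why (9) cannot be expected near stall.

Consider unpowered planar motion with general coefficients $C_L(\alpha)$ and $C_D(\alpha)$. Let $|x|=(1+\varsigma)|w|$, count $\phi$ positive away from the lift, and let the feedback change the attack angle by $\tilde\alpha=O(|\tilde v|)$. To second order, $-\tilde v\cdot\dot{\tilde v}$ is a positive multiple of

$$2C_D\varsigma^2+C_L\varsigma\phi+C_D\phi^2+\tilde\alpha\,(C_D'\varsigma+C_L'\phi).$$

The feedback has no effect in the direction $(\varsigma,\phi)\propto(C_L',-C_D')$. In this direction the expression is negative wherever $C_D'=\sqrt2\,C_L'\ne0$ and $C_L>\sqrt8\,C_D$. An efficient wing can be expected to meet these conditions shortly before maximum lift.

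## 5 Concluding remarks

For the model (1), a suitable attitude makes the aerodynamic force dissipate any velocity error, and the thrust needs to change very little. Inversion can then be confined to a simulated aircraft that stays near the nominal flight. This removes the assumptions on the transient and extends the design to gliders.

The results are theoretical, and no simulation or flight test is reported. The controller has no integral action. Angular rate limits, and references that keep a margin from stall on a more realistic polar, are natural next questions.

## Appendix A. Proof of Proposition 1

In Appendices A to C, $V=|x|$ and $W=|w|$. Expanding both sides gives

$$\tilde v\cdot(Vx-Ww)=\tfrac12(V+W)\big(|\tilde v|^2+(V-W)^2\big).\tag{A.1}$$

Put $Q=\mathrm{rot}(\vartheta b)$ and $M=R_rAR_r^\top$. The inequality to be tested is

$$V(Q^\top\tilde v)^\top M\,(Q^\top x)-W\tilde v^\top Mw\ge0.$$

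It is linear in $M$, and the admissible matrices are dense in the positive semidefinite cone. It is therefore necessary and sufficient to test $M=yy^\top$ for unit vectors $y$ in the plane of $x$ and $w$.

Identify this plane with $\mathbb C$, so that $w=W$ and $x=Ve^{i\phi}$. For $|y|=1$,

$$2(a_1\cdot y)(a_2\cdot y)=a_1\cdot a_2+\mathrm{Re}(a_1a_2\bar y^2).$$

Minimizing over $y$, the condition becomes

$$\tilde v\cdot(Vx-Ww)\ge|\tilde v|\,\big|V^2e^{i(\phi-2\vartheta)}-W^2\big|.$$

The squared modulus on the right is $(V^2-W^2)^2+4V^2W^2\sin^2(\frac\phi2-\vartheta)$. After squaring and using (A.1), the condition reads

$$\tfrac14(V+W)^2\big(|\tilde v|^2-(V-W)^2\big)^2\ge4V^2W^2|\tilde v|^2\sin^2(\tfrac\phi2-\vartheta).$$

Since $|\tilde v|^2-(V-W)^2=4VW\sin^2\frac\phi2$, this is (5). ∎

## Appendix B. Proof of Proposition 2

The two inequalities are trivial for $\tilde v=0$, so assume $\tilde v\neq0$ in Steps 1 to 3.

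**Step 1: thrust.** Along (7), the quantity $\sigma=d\cdot\imath_P$ satisfies

$$\frac{d\sigma}{d\tau}=\rho(\sigma)\;r\cdot(\imath_P\times d).$$

Every point of $[-\sigma_0,\sigma_0]$ is an equilibrium of this scalar equation. By uniqueness, either $\sigma$ is constant in that interval, or it keeps its sign and satisfies $\sigma_0<|\sigma|\le1$ throughout. In both cases (8) gives the bounds on $\bar T$ and

$$\tilde v\cdot(\bar T\bar\imath-T_r\imath_r)=0.\tag{B.1}$$

It remains to prove (9) for the aerodynamic force.

**Step 2: the case $|z|\le\varepsilon|\tilde v|$.** Here the aerodynamic inequality holds for every attitude. We have

$$x=z+\frac V{V+W}\tilde v,\qquad w=z-\frac W{V+W}\tilde v.$$

Let $M$ and $M_r$ be any symmetric matrices with eigenvalues in $[c_0,\bar c_0]$. Young's inequality in the associated inner products gives

$$V\tilde v^\top Mx\ge\frac{c_0V^2|\tilde v|^2}{2(V+W)}-\frac{\bar c_0(V+W)}2|z|^2,$$

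$$-W\tilde v^\top M_rw\ge\frac{c_0W^2|\tilde v|^2}{2(V+W)}-\frac{\bar c_0(V+W)}2|z|^2.$$

The sum is at least $(V+W)\big(\frac{c_0}4|\tilde v|^2-\bar c_0|z|^2\big)$. By the choice of $\varepsilon$, this is at least $\frac{c_0}8(V+W)|\tilde v|^2$.

**Step 3: the case $|z|>\varepsilon|\tilde v|$.** Now $r=\frac\phi2b$, and the segment $x_l=w+l\,d$, $0\le l\le|\tilde v|$, avoids the origin. Write

$$h=\frac{x_l}{|x_l|}=h_1d+\xi,\qquad\xi\cdot d=0.$$

The angle $\phi_l$ between $w$ and $x_l$ satisfies $\frac{d\phi_l}{dl}\,b=\xi\times d/|x_l|$. Put $R_l=P(\phi_l/\phi)$. If $\phi=0$, then $\xi=0$ and we put $R_l=R_r$. The curve $R_l$ joins $R_r$ to $\bar R$.

Write the first column of $R_l$ as $\sigma d+\sqrt{1-\sigma^2}\,f$, where $f$ is a unit vector orthogonal to $d$. Then $n=f\times d$ wherever $n$ is defined. By (7), the angular velocity of $R_l$ with respect to $l$ is $\Omega/|x_l|$, where

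$$\Omega=\tfrac12\,\zeta\times d,\qquad\zeta=\xi-(1-\rho)(\xi\cdot f)f,\qquad\rho=\rho(\sigma).$$

In particular,

$$\Omega\times d=-\tfrac12\zeta,\qquad\Omega\times h=\tfrac12(\zeta\cdot\xi)\,d-\tfrac12h_1\zeta.$$

The matrix $B_l=R_l(A-c_0I)R_l^\top$ is positive semidefinite. Set $\langle a_1,a_2\rangle=a_1^\top B_la_2$, with seminorm $\|\cdot\|$, and define

$$G(l)=|x_l|\,d^\top B_lx_l.$$

We claim that $G$ is nondecreasing. Differentiating, and then using $h_1^2+|\xi|^2=1$,

$$\begin{aligned}\frac1{|x_l|}\frac{dG}{dl}&=\|d\|^2+h_1\langle d,h\rangle-\langle\Omega\times d,h\rangle-\langle d,\Omega\times h\rangle\\&=\big(2h_1^2+|\xi|^2-\tfrac12\zeta\cdot\xi\big)\|d\|^2+h_1\langle d,\xi+\zeta\rangle+\tfrac12\langle\xi,\zeta\rangle\\&=2\big\|h_1d+\tfrac14(\xi+\zeta)\big\|^2+\big(|\xi|^2-\tfrac12\zeta\cdot\xi\big)\|d\|^2-\tfrac18\|\xi-\zeta\|^2.\end{aligned}$$

We have $|\xi|^2-\frac12\zeta\cdot\xi=\frac12|\xi|^2+\frac12(1-\rho)(\xi\cdot f)^2\ge(1-\rho)(\xi\cdot f)^2$. Hence

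$$\frac1{|x_l|}\frac{dG}{dl}\ge(1-\rho)(\xi\cdot f)^2\Big(\|d\|^2-\frac{1-\rho}8\|f\|^2\Big).$$

If $\rho=1$, the right-hand side vanishes. This also covers the simplified law for unpowered references.

If $\rho<1$, then $\sigma^2<8/9$. The first column of $R_l$ lies in the kernel of $B_l$, so

$$\|f\|^2=\frac{\sigma^2}{1-\sigma^2}\|d\|^2\le8\|d\|^2.$$

The right-hand side is again nonnegative, which proves the claim. Consequently

$$\tilde v\cdot\big(F_a(x,\bar R)-F_a(w,R_r)\big)=-c_0\,\tilde v\cdot(Vx-Ww)-|\tilde v|\big(G(|\tilde v|)-G(0)\big).$$

By (A.1), this is at most $-\frac{c_0}2(V+W)|\tilde v|^2$.

**Step 4: regularity.** The vector $r$ vanishes near $x=0$ and near $\phi=\pi$. Elsewhere $\phi\,b=\frac\phi{\sin\phi}\frac{w\times x}{VW}$ is smooth, and $\chi=1$ near $\tilde v=0$. Thus $r$ is smooth for $w\neq0$ and vanishes at $\tilde v=0$.

The pair $(\bar R,\bar T)$ is a smooth function of $(r,d,R_r,T_r)$. For $\bar T$, note that the two formulas in (8) agree when $0<|d\cdot\imath_r|\le\sigma_0$. This function equals $(R_r,T_r)$ at $r=0$, so its derivative in $d$ is $O(|r|)=O(|\tilde v|)$. That compensates the $O(1/|\tilde v|)$ derivative of $d$, and the composite map is locally Lipschitz.

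Along a ray issued from a point with $\tilde v=0$, either $d$ is constant or $\tilde v$ stays zero. This gives the one-sided directional derivatives. ∎

## Appendix C. Proof of Theorem 1

Let $\tilde R=\bar R^\top R=\mathrm{rot}(\tilde\theta\,\bar R^\top\nu)$. Under (10),

$$\dot{\tilde R}=-k_\omega\tilde\theta\,S(\bar R^\top\nu)\tilde R.$$

Thus $\tilde R$ turns about its own axis, and $\tilde\theta(t)=\tilde\theta(0)e^{-k_\omega t}$. This includes $\tilde\theta(0)=\pi$, since both choices of $\nu$ give a velocity transversal to that set. After substituting $R=\bar R\tilde R(t)$, equation (3) has a locally Lipschitz right-hand side by Proposition 2. Solutions therefore exist locally.

We now estimate the effect of using $R$ in place of $\bar R$. By (B.1), the thrust contributes at most $(T_+/\sigma_0)\,\tilde\theta\,|\tilde v|$ to $m\,\tilde v\cdot\dot{\tilde v}$.

If $|z|\le\varepsilon|\tilde v|$, Step 2 above applies to $R$ itself. Otherwise $|z|\le2W$ implies $V\le(1+2/\varepsilon)w_+$, and

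$$|F_a(x,R)-F_a(x,\bar R)|\le2\|A-cI\|V^2\tilde\theta=2c_1V^2\tilde\theta.$$

In both cases, almost everywhere,

$$m\frac d{dt}|\tilde v|\le-\frac{c_0w_-}8|\tilde v|+\Big(2c_1\big(1+\tfrac2\varepsilon\big)^2w_+^2+\frac{T_+}{\sigma_0}\Big)\tilde\theta.\tag{C.1}$$

This linear inequality excludes finite escape. It also gives (11) with $\tilde\theta$ in place of $\angle(R,R_r)$.

Finally, the angular velocity in (7) has norm at most $|r|$, and $\sin\frac\phi2\le|\tilde v|/W$. Hence

$$\angle(\bar R,R_r)\le|r|\le\frac{\pi|\tilde v|}{2w_-},$$

and (11) follows from the triangle inequality. ∎

## Appendix D. Proof of Theorem 2

**Lemma 1.** *Consider $\dot y=\eta+o(t)$ and $\dot\eta=-k_1(\eta+\delta\,\mathrm{sat}(y))$, with $o$ continuous and $|\eta(0)|\le\delta$. Then $|\eta|\le\delta$ and $|\dot\eta|\le2k_1\delta$ at all times. If $o$ decays exponentially, then $(y,\eta)$ converges to zero, ultimately exponentially. For $o\equiv0$, the origin is locally exponentially stable.*

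*Proof.* The bounds follow from $|\mathrm{sat}|\le1$. The function $\mathcal L=\frac12|\eta|^2+k_1\delta\sqrt{1+|y|^2}$ satisfies

$$\dot{\mathcal L}\le-k_1|\eta|^2+k_1\delta|o|.$$

So $y$ is bounded and $\eta$ is square integrable. Both $\dot\eta$ and $\ddot\eta$ are bounded, so Barbalat's lemma gives first $\eta\to0$ and then $\dot\eta\to0$. Hence $y\to0$.

The linearization at the origin is $\ddot y+k_1\dot y+k_1\delta y=0$, which is exponentially stable. Near such an equilibrium, an exponentially decaying input yields exponential convergence. □

We next solve (13). In the axes of $R^*$, write $w^*=(w_1,0,w_3)$. The partial derivatives of $F$ at the nominal flight are

$$\begin{aligned}\partial_TF&=(1,\ 0,\ 0),\\ \partial_{\theta_2}F&=-\big(2c_1|w^*|w_3,\ 0,\ T^*+2c_1|w^*|w_1\big),\\ \partial_{\theta_3}F&=\big(0,\ T^*+(c_s-c_0)|w^*|w_1,\ 0\big).\end{aligned}$$

Since $w_1\ge0$, their determinant has modulus at least $(\inf T^*)^2$. The parameters $(w_1,w_3,T^*)$ range in a compact set on which this bound holds. For small $\delta$, the implicit function theorem therefore gives, uniformly in time, a smooth solution of (13) with

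$$|T_r-T^*|+|\theta_2|+|\theta_3|\le C(|\eta|+|\dot\eta|)\le C(1+2k_1)\delta.$$

Decrease $\delta$ until $0<T_r\le\sigma_0T_{max}$ and $\delta<\inf|w^*|$. These choices do not depend on the motion of the actual aircraft.

By (13), $(v_r,R_r,T_r)$ is a flight. Its angular velocity involves $\ddot\eta$, which depends on $v$ but not on $\omega$, so the feedback has no algebraic loop. In the variables $(p,v,\eta)$, with $R=\bar R\tilde R(t)$, the closed loop is locally Lipschitz.

Theorem 1 applies along each solution. It gives $0<T\le T_{max}$ and the estimate (11). Since $\dot{\tilde p}=\eta+\tilde v$, solutions are complete, and Lemma 1 gives $(\tilde p,\eta)\to0$. Then $v_r-v^*$ and $\angle(R_r,R^*)$ tend to zero, ultimately exponentially, and so do $v-v^*$ and $\angle(R,R^*)$.

Local exponential stability follows from (11), the last statement of Lemma 1, and the bound $|v_r-v^*|+\angle(R_r,R^*)\le C(|\eta|+|\tilde p|)$. ∎

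## Appendix E. Proof of Theorem 3

**Necessity.** On the path, $v=\sqrt E\,u$ and $F_a=m(\frac12E'u+Eu'-g)$. Since $\|A-cI\|=c_1$, we have $|F_a+cEu|\le c_1E$. That is,

$$\Big(\tfrac12E'-g\cdot u+\frac cmE\Big)^2+\ell_s(E)^2\le\frac{c_1^2}{m^2}E^2.$$

This implies (14) with $E_0=E$ and $\mu=0$. The function $E$ is bounded because

$$\Phi_s(E)\le|g|-c_0E/m.\tag{E.1}$$

**The nominal glide.** Since $m|u'|\le c_1$, the function $c_1E/m-\ell_s(E)$ is nondecreasing in $E$. The radicand of $\Phi_s$ is therefore at least $\mu^2$ for $E\ge E_0(s)$. Also $E_0\ge m\mu/c_1$.

As long as $D=E^*-E_0$ is positive, (E.1) bounds $E^*$ from above. On the corresponding range, $\Phi_s$ has a Lipschitz constant $L>0$ independent of $s$. Thus $\frac12D'\ge\mu-LD$, and so $D\ge\min\{D(0),\mu/L\}$. It follows that $E^*$ exists for all $s$ and that $D$ is bounded above and away from zero.

**The simulated glider.** Put $\beta=(E-E^*)/D$. Choose $\beta_0\in(0,1)$ such that $\ell_s(E)$ is bounded away from zero for $|\beta|\le\beta_0$.

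By Lemma 1, with $s$ as the independent variable, $|\eta|+|\eta'|\le(1+2k_1)\delta$. For small $\delta$ and $|\beta|\le\beta_0$, the quantities $|U|$, $|\Pi_U(EU'-g)|$ and the radicand of $\Phi$ are then bounded away from zero. Moreover

$$\Delta:=\Phi(E,U,U')-\Phi_s(E)\quad\text{satisfies}\quad|\Delta|\le C(|\eta|+|\eta'|).$$

Let $\mu_s=\Phi_s(E_0)-\frac12E_0'\ge\mu$. Differentiating $D\beta=E-E^*$ gives

$$\tfrac12D\beta'=\Big[\Phi_s(E)-\Phi_s(E^*)-\beta\big(\Phi_s(E^*)-\Phi_s(E_0)\big)\Big]-\mu_s\beta+\Delta.$$

The function $(a,y)\mapsto\sqrt{a^2-|y|^2}$ is concave on the cone $a\ge|y|$, so $\Phi_s$ is concave in $E$. The bracket is the difference between $\Phi_s$ and its secant through $E_0$ and $E^*$. It is therefore nonnegative for $-1\le\beta\le0$ and nonpositive for $\beta\ge0$. Hence, almost everywhere,

$$\tfrac12D\,|\beta|'\le-\mu|\beta|+C(|\eta|+|\eta'|).\tag{E.2}$$

Take $\delta$ with $C(1+2k_1)\delta<\mu\beta_0$. Since $\beta$ starts at zero, (E.2) keeps $|\beta|<\beta_0$, whatever the actual aircraft does.

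By the definition of $\Phi$, the acceleration $a=\dot w$ satisfies

$$m(a-g)=-c|w|w+c_1|w|^2y$$

for a unit vector $y$ not parallel to $w$. In (4) we then have $N=c_1|w|^2(w/|w|+y)$, so $|N|=2c_1|w|\,w\cdot\imath_r$ and $T_r=0$. The simulated glider is thus a balanced unpowered flight, with airspeed bounded above and away from zero.

**Convergence.** As in Appendix D, the closed loop is well posed and Theorem 1 applies along each solution. So $\tilde v$ and $\angle(R,R_r)$ decay exponentially in $t$. They also do so in $s$, because $\dot s$ is bounded above and away from zero. Since

$$(p-q(s))'=\eta+\tilde v/\sqrt E,$$

Lemma 1 shows that $p-q(s)$, $\eta$ and $\eta'$ tend to zero, ultimately exponentially. By (E.2), so does $E-E^*$, and therefore so does $v-\sqrt{E^*}\,u$. Finally, $v\cdot\jmath=\tilde v\cdot\jmath+w\cdot(\jmath-\jmath_r)$ tends to zero exponentially. ∎

## Appendix F. Proof of Proposition 3

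Take $2c_1=1$ and, for the moment, $c_0=0$. Let $a_1$ and $a_2$ be orthonormal, and let $\theta>0$ be small. Set

$$x=a_2,\qquad w=a_2+\cot\theta\,a_1,\qquad T_r=\tfrac{15}4,$$

$$\imath_r=\cos\tfrac\theta2\,a_1+\sin\tfrac\theta2\,a_2,\qquad k_r=-\sin\tfrac\theta2\,a_1+\cos\tfrac\theta2\,a_2.$$

Then $\tilde v=-\cot\theta\,a_1$ and

$$a_1\cdot F(w,R_r,T_r)=\frac{\sin^2(\theta/2)}{\sin^2\theta}+T_r\cos\frac\theta2\ \longrightarrow\ 4\qquad(\theta\to0).$$

For any attitude, $RAR^\top$ has norm $1$ and annihilates $\imath$. For $0\le T\le KT_r$, it follows that

$$a_1\cdot F(x,R,T)\le|\Pi_\imath a_1|+T|a_1\cdot\imath|\le\sqrt{1+K^2T_r^2}<4.$$

Fix $\theta$ small enough. By (3), $\frac d{dt}|\tilde v|$ is then bounded below by a positive number, uniformly in $R$ and $T$. By continuity, this remains true for small $c_0>0$. ∎

## References

[1] W. Yao, H. G. de Marina, M. Cao. Vector field guided path following control: singularity elimination and global convergence. arXiv:2003.10012, 2020.

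[2] L. Martins, C. Cardeira, P. Oliveira. Robust global position and heading tracking on SE(3) via saturated hybrid feedback. arXiv:2603.18069, 2026.

[3] D. Pucci, T. Hamel, P. Morin, C. Samson. Nonlinear feedback control of axisymmetric aerial vehicles. *Automatica* 53, 2015.

[4] J.-M. Kai, T. Hamel, C. Samson. A unified approach to fixed-wing aircraft path following guidance and control. arXiv:1803.05184, 2018.

[5] J.-M. Kai. Full-envelope flight control for compound vertical takeoff and landing aircraft. arXiv:2312.09629, 2023.

[6] G. Lu et al. Trajectory generation and tracking control for aggressive tail-sitter flights. arXiv:2212.11552, 2022.

[7] P. Bhatta, N. E. Leonard. Nonlinear gliding stability and control for vehicles with hydrodynamic forcing. *Automatica* 44, 2008.

[8] M. Zakaria, S. D. Ross. Global phase-space geometry of three-dimensional gliding: terminal velocity manifolds, separatrices, and stability structure. arXiv:2602.15234, 2026.

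[9] H. E. Tekaslan, E. M. Atkins. Airspeed forward-invariance for unpowered fixed-wing aircraft. arXiv:2604.22860, 2026.

[10] W. Lohmiller, J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.

[11] I. R. Manchester, J.-J. E. Slotine. Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Transactions on Automatic Control* 62, 2017.

[12] E. Garone, S. Di Cairano, I. Kolmanovsky. Reference and command governors for systems with constraints: a survey on theory and applications. *Automatica* 75, 2017.

[13] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, M. Diehl. Time-optimal path tracking for robots: a convex optimization approach. *IEEE Transactions on Automatic Control* 54, 2009.

[14] L. R. Lustosa, F. Defaÿ, J.-M. Moschetta. Global singularity-free aerodynamic model for algorithmic flight control of tail sitters. *Journal of Guidance, Control, and Dynamics* 42, 2019.
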